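\documentclass[conference,compsoc]{IEEEtran}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Adm}{\mathrm{Adm}}
\newcommand{\Med}{\mathrm{Med}}
\newcommand{\live}{\mathit{live}}
\newcommand{\nodec}{{\parallel}}

\begin{document}

\title{A Link-State Revelation Principle for Rational Uniform Agreement with General Omission Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When omission failures are possible, a rational agent can pretend that a message was lost. We determine how small the incentive to deviate can be made, for every finite agreement task and with no prior on preferences or failures. The system is synchronous, with private links and $n$ agents. At most $t$ agents suffer general omission failures, in a pattern fixed before the run. Coalitions have at most $k$ members, communicate freely, and never prefer a failure of agreement. For $n>2t+k$, we prove that the infimum over all protocols of the largest ex post gain from deviating equals the value of a finite linear program over static graphs of broken links. One protocol, with no setup and no computational assumption, comes within $O(nt^2/R)$ of this value in $R$ rounds when utilities lie in $[0,1]$. In general, neither the condition $n>2t+k$ nor the order $1/R$ can be improved. We then solve the program for single deviators. Fair uniform consensus has value exactly $t/(n(n-2t))$. Median voting with single-peaked preferences and the second-price auction have value $0$. For $t\le n/3$, the worst value over all mechanisms in which neither lying nor abstaining pays is $\Theta(\log n/(n\log(n/t)))$.
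\end{abstract}

\begin{IEEEkeywords}
Consensus; Game Theory; Omission Failures; Revelation Principle; Distributed Computing
\end{IEEEkeywords}

\section{Introduction}
Consensus asks $n$ processes to settle on one value although up to $t$ of them fail. Under general omission failures, a faulty process may lose any message that it should send or receive. The uniform version of the problem forbids even a faulty process to decide differently from the others. It is solvable in a synchronous system when $n>2t$ \cite{PR04}.

If the processes are run by rational agents with a stake in the decision, omission failures give cover for manipulation. When $i$ reports that it heard nothing from $j$, then $j$ may have failed to send, $i$ may have failed to receive, or $i$ may be lying. Zhang, Shen and Zhao \cite{ZSZ22} respond by recording failures on links instead of agents, and by closing a link forever after its first failure. With this \emph{link state model} they give a uniform consensus protocol for $n>2t+1$. Their equilibrium analysis assumes that preferences and failures are \emph{blind}, which roughly means that agents cannot predict them. Among their open questions are the treatment of coalitions and the need for the condition $n>2t+1$.

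Behind these questions lies a more basic one. Given a task and the agents' utilities, how well can any protocol do if nothing is assumed about what the agents know? Exact equilibrium is often impossible \cite{HV16}, so we measure a protocol by its \emph{gain}: the most that a deviation can earn under any preferences and any failure pattern. The best gain is an infimum over randomized protocols of unbounded length, each facing arbitrary deviations and failures that change over time. It is not evident that it can even be computed.

We show that the link state model answers this question completely. A \emph{link rule} maps a static graph of working links, together with the agents' types, to a lottery over outcomes. Against a link rule a coalition has only finitely many moves. It can cut its links to the others, and it can misrepresent itself and the agents that it separates from the rest. Our contributions are as follows.
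\begin{itemize}
\item \emph{A revelation principle.} Let $n>2t+k$, where $k$ bounds the coalition size. For every finite task in the model of Section~\ref{sec:model}, the infimum of the gain over all protocols equals the least gain $\gamma^*$ of a link rule, which is the value of a linear program. One protocol achieves $\gamma^*+O(nt^2/R)$ in $R$ rounds (Theorem~\ref{thm:main}).
\item \emph{Its exact range.} The principle fails whenever $2t<n\le 2t+k$ (Theorem~\ref{thm:threshold}). For $k=1$, the condition $n>2t+1$ is thus exactly what makes link states sufficient for all tasks. For $k=1$ and $t\ge2$, some task with $\gamma^*=0$ forces gain $\Omega(1/(nR))$ in $R$ rounds (Theorem~\ref{thm:rate}).
\item \emph{Consensus.} For $k=1$ and $n>2t+1$, fair uniform consensus has $\gamma^*=t/(n(n-2t))$. No number of rounds removes this incentive. For $n>2t+k$ the value is $\Theta(kt/(n(n-2t)))$ (Theorem~\ref{thm:fair}). In contrast, median voting with single-peaked utilities has $\gamma^*=0$ for $k=1$ (Theorem~\ref{thm:median}).
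\item \emph{Mechanisms.} Let $k=1$ and $n>2t+1$. The bidders of a second-price auction can run it themselves with gain tending to $0$ (Theorem~\ref{thm:auction}). For $t\le n/3$, every truthful mechanism with utilities in $[0,1]$ has $\gamma^*=O(\log n/(n\log(n/t)))$, and some mechanism attains this order (Theorem~\ref{thm:universal}).
\end{itemize}
The principle concerns the infimum of the gain. It does not say when a protocol attains it. The linear program is exponentially large, and we make no claim about local computation time.

\subsection{Related Work}
Earlier work falls into three groups. The first studies consensus among rational agents. Afek et al.\ \cite{AGLS14} give protocols for systems without failures, and Clementi et al.\ \cite{CGPS17} treat the gossip model. Bei, Chen and Zhang \cite{BCZ12} tolerate crashes and coalitions, but count only deviations that preserve consensus in every run. Halpern and Vila\c{c}a \cite{HV16} prove that fair consensus has no exact ex post equilibrium with even one crash, and they obtain an equilibrium under assumptions on a prior. Zhang et al.\ \cite{ZSZ22} carry that approach to omission failures and uniform agreement. The impossibility proofs of \cite{BCZ12,HV16} remove messages one at a time and let a recipient feign the loss. Our lower bounds use the same idea with whole links. None of these papers determines an optimal gain or treats general tasks.

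The second group replaces a trusted mediator by cheap talk in the presence of rational and Byzantine players \cite{ADGH06,ADH08}. These results start from an equilibrium with a mediator that is already robust to the faulty players. Our difficulty is a different one: a rational agent can influence whether a faulty agent is heard at all.

The third group is mechanism design with a center. The classical revelation principle \cite{Mye79} reduces arbitrary mechanisms to direct ones. There are theories for faulty players \cite{Eli02} and for a fixed communication network \cite{MT99,RT12}. In diffusion auctions \cite{LHZ20}, bidders may hide their neighbors from a trusted seller, which resembles our static problem. Here there is no center, and the network changes during the run.

Several tools are borrowed. Closing a link after its first failure comes from \cite{PR04,ZSZ22}. Random numbers as proofs of receipt and secret-shared coins are used in \cite{HV16,ZSZ22}. Charging each disturbed period to a new broken link is the accounting of dispute control \cite{BH06}. Choosing the decisive period at random to get an error of order $1/R$ appears in coordinated attack \cite{VL96} and coin tossing \cite{MNS09}. Other debts are noted where they arise.

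\subsection{Road Map}
Section~\ref{sec:model} gives the model. Section~\ref{sec:principle} defines link rules, presents the protocol, and proves the principle and its limits. Section~\ref{sec:app} applies it to consensus and to mechanisms. Section~\ref{sec:conc} lists open problems.

\section{Model}\label{sec:model}
The agents are $N=\{1,\dots,n\}$. Throughout, $t\ge1$, $k\ge1$ and $n>2t$. Every pair of agents has a private link, and a recipient knows on which link a message arrived. As in \cite{ZSZ22}, each round consists of a send phase, a receive phase and a computation phase. So a message cannot depend on the messages that others send in the same round. Messages are finite strings. Agents have independent private coins and no setup.

\subsection{Failure Model}
A \emph{failure pattern} $F$ is a set of triples $(r,i,j)$ with $i\ne j$, meaning that a message from $i$ to $j$ in round $r$ is lost. The sender is not notified. Agent $i$ has a type $\theta_i$ from a finite set. A \emph{context} is a triple $(\theta,T,F)$ in which $|T|\le t$ and every lost message has its sender or its recipient in $T$. Agents in $T$ are \emph{faulty} and the others are \emph{good}. The context is fixed before the run. Failures may stop and resume arbitrarily.

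\subsection{Consensus and Other Tasks}
A \emph{task} has a finite set $A$ of outcomes. For each $(\theta,T)$ it specifies a rational polytope $\Adm(\theta,T)$ of admissible lotteries over $A$. An agent may decide an outcome, output $\bot$ to declare that agreement has failed, or output $\nodec$ to abstain. Never producing an output counts as $\nodec$. A protocol \emph{solves} the task if the following hold in every context when all agents follow it.
\begin{itemize}
\item \textbf{Termination}: With probability $1$, every good agent decides an outcome and no agent outputs $\bot$.
\item \textbf{Uniform Agreement}: With probability $1$, all agents that decide, faulty or not, decide the same outcome.
\item \textbf{Validity}: The law of this outcome is in $\Adm(\theta,T)$.
\end{itemize}
In \emph{consensus}, the types and the outcomes are the values of a set $V$ with $|V|\ge2$, and the outcome must be the type of some agent. \emph{Fair} consensus \cite{HV16} also requires that a value held by $c$ good agents is chosen with probability at least $c/n$.

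We use one known protocol as a subroutine. For $n>2t$ there is a deterministic protocol, which we call \textsc{UC}, that solves uniform consensus on any finite set of values within $t+1$ rounds under general omission failures \cite{PR04}.

\subsection{Rational Agents}
The \emph{result} of a run is $a\in A$ if some good agent decides $a$ and every good agent outputs $a$ or $\nodec$. Otherwise the result is $\bot$. Each coalition $K$ with $1\le|K|\le k$ has rational-valued utilities with
\[
u_K(\theta,\bot)\le 0\le u_K(\theta,a)\le 1\qquad(a\in A).
\]
So a failure of agreement is never preferred to an outcome. We extend $u_K$ linearly to lotteries. For consensus, unless stated otherwise, $u_K(\theta,a)$ is $1$ if all members of $K$ have type $a$, and $0$ if not. For one agent this is the utility of \cite{HV16,ZSZ22}, scaled so that $\beta_0=1$ and $\beta_1=0$.

A coalition acts as one player. It knows the context, its members share everything over a reliable side channel, and it may follow any strategy. It may contain faulty agents. Messages between members and other agents remain subject to $F$.

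\begin{definition}
The \emph{gain} of a protocol is the supremum, over all contexts, coalitions and strategies of the coalition, of the increase in the coalition's expected utility when it deviates and all other agents follow the protocol.
\end{definition}
For $k=1$, gain at most $\varepsilon$ means that the protocol is an ex post $\varepsilon$-Nash equilibrium. It is then an $\varepsilon$-Nash equilibrium under every prior on contexts.

\section{The Link-State Revelation Principle}\label{sec:principle}
We assume $n>2t+k$ from now on, except in Theorem~\ref{thm:threshold}.

\subsection{Link Rules}
Let $H$ be a graph on $N$, whose edges stand for working links, and let $\Gamma_H(j)$ be the set of neighbors of $j$. A set $T$ \emph{explains} $H$ if $|T|\le t$ and $N\setminus T$ is a clique. We call $H$ a \emph{link state} if some set explains it. A link state has exactly one component with more than $t$ agents, which we call its \emph{core}. A \emph{state} is a pair $s=(H,\theta)$ with $H$ a link state. Its \emph{view} consists of the core, the edges inside the core and the types of the agents in the core.

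\begin{definition}
A \emph{link rule} $Y$ assigns a lottery over $A$ to each state so that
\begin{itemize}
\item[(R1)] $Y(s)$ depends only on the view of $s$;
\item[(R2)] $Y(H,\theta)\in\Adm(\theta,T)$ for every $T$ that explains $H$.
\end{itemize}
\end{definition}
By (R1), we may apply $Y$ directly to a view.

Fix a link state $H$ and a coalition $K$. A clique of size $n-t$ has more than $t$ agents outside $K$. So $H-K$ has exactly one component $C$ with more than $t$ agents, and every such clique lies in $C\cup K$. We write $W=N\setminus(C\cup K)$. Then $|W|\le t$.

\begin{definition}\label{def:manip}
A state $s'=(H',\theta')$ is a \emph{$K$-manipulation} of $s=(H,\theta)$ if every $j\in C$ satisfies
\[
\theta'_j=\theta_j,\qquad \Gamma_H(j)\setminus K\subseteq\Gamma_{H'}(j)\subseteq\Gamma_H(j).
\]
\end{definition}
Thus the agents of $C$ can only lose links to $K$, while the types and links inside $K\cup W$ may change freely. Neither graph has an edge between $C$ and $W$. In particular, any state obtained by changing types in $K$ and deleting links at $K$ is a $K$-manipulation. Define
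\begin{equation}\label{eq:lp}
\gamma(Y)=\max_{K,\,s,\,s'}\big[u_K(\theta,Y(s'))-u_K(\theta,Y(s))\big],
\end{equation}
where $s=(H,\theta)$ and $s'$ is a $K$-manipulation of $s$. Taking $s'=s$ shows $\gamma(Y)\ge0$. The \emph{value} of the task is $\gamma^*=\min_Y\gamma(Y)$. This is a linear program with rational data, whose variables are the probabilities $Y(\text{view})(a)$ and an upper bound on the terms of (\ref{eq:lp}). If a link rule exists, then some optimal one has rational probabilities.

\subsection{A Protocol for Every Link Rule}
Fix a link rule $Y$ with rational probabilities and an integer $E\ge1$. Algorithm~\ref{alg} takes $E$ snapshots of the link state, agrees on the whole sequence, and applies $Y$ to a random snapshot. Closed links never reopen, so nothing changes during most snapshots. The call to \textsc{UC} is not protected against deviations. Instead, each agent compares the agreed sequence with its own, and the coin is opened only afterwards.

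\begin{algorithm*}[t]
\caption{Protocol of agent $i$ with type $\theta_i$, for link rule $Y$ and $E$ epochs $(n>2t+k)$}\label{alg}
\begin{algorithmic}[1]
\State $\live_i\gets N\setminus\{i\}$ \Comment{Stage 1: survey, $E(t+1)$ rounds}
\For{epoch $e=1,\dots,E$}
  \State $B_i\gets\{(i,\theta_i,\live_i)\}$
  \For{$t+1$ rounds}
    \State send each $j\in\live_i$ the set $B_i$, a fresh nonce, and the nonce received from $j$ in the previous round
    \State remove from $\live_i$ each $j$ from which no message arrived that returns $i$'s previous nonce for $j$
    \State add to $B_i$ the reports received from the agents still in $\live_i$
  \EndFor
  \State $Z_i[e]\gets$ the snapshot of $B_i$
\EndFor
\State \textbf{withdraw} if $|\live_i|<n-t-1$
\State choose $x_i\in\mathbb G$ uniformly and send each agent its share of $x_i$ \Comment{Stage 2: dealing, 2 rounds}
\State send every agent the list of dealers from which a share arrived
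\State $D_i\gets$ the dealers that appear on at least $n-t$ of the lists received
\State \textbf{withdraw} if $|D_i|<n-t$
\State $(Z,D)\gets\textsc{UC}(Z_i,D_i)$ \Comment{Stage 3: agreement, $t+1$ rounds}
\State \textbf{withdraw} unless \textsc{UC} returned, $|D|\ge n-t$, and $Z$ is a sequence of $E$ views differing from $Z_i$ in at most $2tn$ places\label{ln:check}
\State send every agent all shares received in Stage 2 \Comment{Stage 4: opening, 1 round}
\State \textbf{withdraw} if fewer than $k+1$ agents supplied a share for some $d\in D$
\State for each $d\in D$, interpolate $\hat x_d$ from the shares of its $k+1$ lowest-numbered suppliers
\State \textbf{decide} $\textsc{Draw}(Z,\sum_{d\in D}\hat x_d)$
\Statex
\State \textbf{upon withdrawing:} stay silent until Stage 5, then send \textsc{out} to every agent \Comment{Stage 5: 1 round}
\State \hspace{1.5em}output $\bot$ if \textsc{out} arrives from at least $t$ other agents, and $\nodec$ otherwise
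\end{algorithmic}
\end{algorithm*}

The details are as follows. A malformed message counts as missing. A message to every agent also goes to the sender, and that copy is never lost. A nonce is uniform in $\{1,\dots,knE\}$ and is drawn separately for each recipient and round. No nonce is returned in round $1$.

A \emph{report} consists of a name, a type and a set of agents. The \emph{snapshot} of a set $B$ of reports is \emph{nil} if two reports in $B$ bear the same name. Otherwise, form the graph on $N$ that joins two agents when both have reports and each lists the other. If this graph is a link state, the snapshot is its view under the reported types. If not, the snapshot is nil.

Let $q$ be a common denominator of the probabilities of $Y$. Let $\mathbb G$ be a product of finite fields, each with more than $n$ elements, such that $qE$ divides $|\mathbb G|$. Secrets in $\mathbb G$ are shared coordinatewise by random polynomials of degree at most $k$ \cite{Sha79}. Any $k$ shares are independent of the secret, and the secret is a linear function of any $k+1$ shares. For each sequence $Z$ of $E$ views, fix a map $\textsc{Draw}(Z,\cdot)$ from $\mathbb G$ to $A$ that takes the uniform distribution to $\frac1E\sum_eY(Z[e])$. It exists because $qE$ divides $|\mathbb G|$.

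\subsection{Proof of the Protocol}
Fix a context $(\theta,T,F)$. We use the following notation.

\noindent -- $G^r$ is the graph of pairs between which $F$ loses nothing, in either direction, in rounds $1,\dots,r$. For $r\le0$ it is complete. The set $T$ explains every $G^r$.

\noindent -- $H_e=G^{e(t+1)}$ is this graph at the end of epoch $e$.

\noindent -- Epoch $e$ is \emph{quiet} if $G^{(e-1)(t+1)-1}=H_e$.

\noindent -- A \emph{follower} is an agent outside the deviating coalition $K$. If nobody deviates, every agent is a follower.

At most $tn$ edges ever disappear, and each disappearance disturbs at most two epochs. So at most $2tn$ epochs are not quiet. Which epochs are quiet depends on $F$ alone, and a coalition cannot change it.

We first show that a coalition cannot keep a broken link alive.

\begin{lemma}\label{lem:live}
There is an event $\Lambda$ of probability at most $1/E$, determined by Stage~1 and empty if nobody deviates, outside which the following holds. At the start of each quiet epoch $e$ and after each of its rounds, every follower $j$ has
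\[
\Gamma_{H_e}(j)\setminus K\subseteq\live_j\subseteq\Gamma_{H_e}(j).
\]
\end{lemma}
\begin{proof}
Two followers keep each other live as long as no message between them is lost. This gives the first inclusion.

For the second, let the first loss between a follower $j$ and an agent $i$ occur in round $r$. We claim that $i\notin\live_j$ after round $r+1$.
\begin{itemize}
\item \emph{Case 1.} The message from $i$ to $j$ is lost. Then $j$ removes $i$ by round $r$.
\item \emph{Case 2.} The message from $j$ to $i$ is lost and $i$ is a follower. Then $i$ removes $j$ and sends it nothing in round $r+1$, so $j$ removes $i$.
\item \emph{Case 3.} The message from $j$ to $i$ is lost and $i\in K$. The lost nonce affects nothing before the receive phase of round $r+1$. So $i$ returns it with probability at most $1/(knE)$. Otherwise $j$ removes $i$.
\end{itemize}
Let $\Lambda$ be the event that such a guess succeeds for one of the at most $kn$ pairs. Outside $\Lambda$, we have $\live_j\subseteq\Gamma_{G^{r-1}}(j)$ after every round $r$ of Stage~1. The second inclusion now follows from the definition of a quiet epoch.
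\end{proof}

\begin{lemma}[\textbf{Snapshots}]\label{lem:snap}
Let epoch $e$ be quiet.
\begin{itemize}
\item[(i)] If nobody deviates, then $Z_j[e]$ is the view of $(H_e,\theta)$ for every $j$ in the core of $H_e$.
\item[(ii)] If $K$ deviates, $\Lambda$ does not occur and $j$ is a good follower, then $Z_j[e]$ is nil or is the view of a $K$-manipulation of $(H_e,\theta)$.
\end{itemize}
\end{lemma}
\begin{proof}
A shortest path in $H_e$ or in $H_e-K$ contains at most two good agents, since the good agents form a clique. So it has at most $t+1$ edges.

(i) By Lemma~\ref{lem:live}, each report lists exactly the neighbors of its author in $H_e$, and reports travel exactly along the edges of $H_e$. After $t+1$ rounds, $j$ holds the reports of the core and no others.

(ii) Let $C$ be the large component of $H_e-K$. It contains $j$. By Lemma~\ref{lem:live}, the edges inside $C$ carry messages throughout the epoch. So $j$ receives the true report of every agent in $C$. Suppose that the snapshot is not nil. Then $j$ holds no other report under these names, and its graph $H'$ is a link state. Let $\theta'$ consist of the reported types, completed arbitrarily.

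Take $l\in C$. Then $\theta'_l=\theta_l$. Every neighbor of $l$ in $H'$ is listed in the report of $l$, and hence lies in $\Gamma_{H_e}(l)$. Every agent of $\Gamma_{H_e}(l)\setminus K$ lies in $C$, lists $l$ and is listed by $l$. So it is a neighbor of $l$ in $H'$. This verifies Definition~\ref{def:manip}.
\end{proof}

Next we prove correctness, and then the bound on the gain.

\begin{theorem}\label{thm:correct}
If $n>2t+k$, Algorithm~\ref{alg} solves the task in $(E+1)(t+1)+4$ rounds.
\end{theorem}
\begin{proof}
Suppose that nobody deviates. Let $j$ be an agent that does not withdraw in Stage~1. Since $n-t-1>t$, some good agent stays in $\live_j$ throughout the stage. In the second round of each epoch, that agent gives $j$ the reports of all good agents, and these list one another. All reports in $B_j$ are true. So for every $e$, quiet or not, $Z_j[e]$ is the view of a state $(H',\theta)$ such that $T$ explains $H'$. By (R2),
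\begin{equation}\label{eq:adm}
Y(Z_j[e])\in\Adm(\theta,T).
\end{equation}
If $e$ is quiet, then $j$ has a good neighbor in $H_e$ and so lies in its core. By Lemma~\ref{lem:snap}(i), all such agents $j$ have the same snapshot in every quiet epoch.

\textbf{Termination.} Good agents keep each other live and receive each other's shares and lists. So none of them withdraws in Stage~1 or~2. For \textsc{UC}, a withdrawn agent is a faulty agent all of whose messages are lost, and we may imagine that it proposes the pair of a good agent. Hence every good agent obtains a pair $(Z,D)$ proposed by an agent that had not withdrawn. By the previous paragraph, this pair passes the test in line~\ref{ln:check}.

Each $d\in D$ appears on $n-t$ lists. So at least $n-2t\ge k+1$ good agents hold a share of $x_d$, and every good agent decides. Only faulty agents withdraw, so nobody outputs $\bot$.

\textbf{Uniform Agreement.} All agents that decide have the same $(Z,D)$, by the uniform agreement of \textsc{UC}. They all recover the true secrets.

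\textbf{Validity.} The pair $(Z,D)$ is determined by the context, and $\sum_{d\in D}x_d$ is uniform. So the outcome has law $\frac1E\sum_eY(Z[e])$. This law is admissible by (\ref{eq:adm}) and convexity.
\end{proof}

\begin{theorem}\label{thm:gain}
If $n>2t+k$, Algorithm~\ref{alg} has gain at most $\gamma(Y)+5tn/E$.
\end{theorem}
\begin{proof}
Fix a coalition $K$ and put $y_e=u_K(\theta,Y(H_e,\theta))$. By the proof of Theorem~\ref{thm:correct}, following the protocol gives $K$ at least
\[
y=\frac1E\sum_{e\text{ quiet}}y_e .
\]

Now fix any strategy of $K$. Regard all polynomials as drawn at the start. Let $\Omega$ consist of all randomness except the polynomials of the good followers, together with the shares of those polynomials meant for $K$. Since $|K|\le k$, the secrets of the good followers are independent and uniform given $\Omega$.

A follower uses the values of shares only to send them in Stages~2 and~4 and to compute its decision. The coalition sends its Stage~4 messages before it receives those of the followers. So, by induction on rounds, $\Omega$ determines all messages of $K$ up to and including Stage~4. It also determines whether $\Lambda$ occurs, the snapshots and the pair $(Z,D)$ of each follower, who supplies which shares to whom, and which followers withdraw. Condition on $\Omega$.

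\emph{Case 1.} All good followers withdraw. There are at least $n-t-k\ge t+1$ of them, so they output $\bot$. The utility of $K$ is at most $0$.

\emph{Case 2.} Some good follower does not withdraw. Let $j$ be the lowest-numbered one, and let $(Z,D)$ be its pair. The result is either the decision of $j$ or $\bot$. So the utility of $K$ is at most its utility for that decision.

Let $d\in D$ be a good follower. Followers supply only true shares of $x_d$. By linearity, $\hat x_d-x_d$ is a linear combination of the differences between the shares supplied by members of $K$ and their true shares. It is therefore fixed by $\Omega$. For every other $d\in D$, the value $\hat x_d$ itself is fixed by $\Omega$. Since $|D|\ge n-t>t+k$, the set $D$ contains a good follower. Hence $\sum_{d\in D}\hat x_d$ is uniform, and the decision of $j$ has law $\frac1E\sum_eY(Z[e])$.

Suppose that $\Lambda$ does not occur. By line~\ref{ln:check}, all but at most $4tn$ epochs are quiet and have $Z[e]=Z_j[e]$. For these epochs, Lemma~\ref{lem:snap}(ii) gives $u_K(\theta,Y(Z[e]))\le y_e+\gamma(Y)$. Each other epoch contributes at most $1$. So the conditional expected utility is at most $y+\gamma(Y)+4tn/E$.

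Finally, $\Lambda$ adds at most $1/E$ to the expectation.
\end{proof}

\subsection{Optimality of the Protocol}

\begin{theorem}[\textbf{Revelation Principle}]\label{thm:main}
Let $n>2t+k$. A task is solvable if and only if it has a link rule. In that case:
\begin{itemize}
\item[(i)] every protocol that solves it, with any number of rounds, has gain at least $\gamma^*$;
\item[(ii)] for every $E\ge1$, some protocol solves it in $(E+1)(t+1)+4$ rounds with gain at most $\gamma^*+5tn/E$.
\end{itemize}
\end{theorem}
\begin{proof}
If a link rule exists, apply Theorems~\ref{thm:correct} and~\ref{thm:gain} to an optimal rational one. This gives solvability and (ii). It remains to turn a protocol $\sigma$ that solves the task into a link rule $Y$ with $\gamma(Y)$ at most the gain of $\sigma$.

For a link state $H$, let $F_H$ lose exactly the messages between non-adjacent agents, in all rounds. Let $Y(H,\theta)$ be the law of the outcome of $\sigma$ with types $\theta$ and pattern $F_H$. Every $T$ that explains $H$ gives a context $(\theta,T,F_H)$ with the same runs, so (R2) holds. The core hears nothing from outside and contains the good agents, so (R1) holds.

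Let $(H',\theta')$ be a $K$-manipulation of $(H,\theta)$. Let $T$ explain $H$ and let $T'$ explain $H'$. In the context $(\theta,T,F_H)$, the coalition runs a private copy of $\sigma$ for each agent of $K\cup W$, with types $\theta'$. It passes messages between copies along the edges of $H'$. It passes messages between the copy of $i$ and a real agent $j\in C$ exactly when $ij$ is an edge of $H'$. This is possible because such an edge has $i\in K$ and is also an edge of $H$. The coalition sends nothing else, and its members output $\nodec$.

The agents of $C$ now behave jointly as in a run of $\sigma$ in the context $(\theta',T',F_{H'})$. So none of them outputs $\bot$, and those that decide agree. The agents outside $T\cup K$ all lie in $C$. There are more than $t$ of them, so one is outside $T'$ and decides. The result therefore has law $Y(H',\theta')$. Hence the gain of $\sigma$ is at least every term of (\ref{eq:lp}).
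\end{proof}

\begin{remark}
Part (i) uses only failures that begin in round $1$ and never recover, while (ii) allows all patterns. So the infimum of the gain is the same whether or not failures can recover, an issue raised in \cite{ZSZ22}.
\end{remark}

\begin{remark}
One may also declare the result $\bot$ when a faulty agent outputs $\bot$ or a conflicting decision. The proof of Theorem~\ref{thm:gain} is unchanged under this convention. The lower bounds of Section~\ref{sec:app} also remain valid. They use only false types and cut links at $K$, which need no copies of other agents and produce a run of $\sigma$ in another context.
\end{remark}

\subsection{Limits of the Principle}
We now show that the hypothesis on $n$ and an error term are both needed.

\begin{theorem}\label{thm:threshold}
Let $2t<n\le 2t+k$. There is a task whose only link rule is constant, so that no change of state helps any coalition, but every protocol that solves it has gain at least $1/6$.
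\end{theorem}
\begin{proof}
Each agent has a single type, $A=\{0,1\}$, and only the uniform lottery is admissible. Every coalition has utility $a$ for outcome $a$, and $-1/10$ for $\bot$.

Split $N$ into $P_1,K,P_2$ with $|P_1|=|P_2|=t$, so that $1\le|K|\le k$. Let $H$ lack exactly the links between $P_1$ and $P_2$. Both $P_1$ and $P_2$ explain $H$. So under $F_H$ all agents decide the same uniform bit. Given $\eta>0$, choose $R$ such that all agents decide $1$ by round $R$ with probability at least $1/2-\eta$.

We use the product argument behind parallel repetition of interactive proofs \cite{Gol99}. Let $\tau_c$ be a transcript of the first $r\le R$ rounds between $K$ and $P_c$. Let $p_c(\tau_c)$ be the supremum, over all continuations by $K$, of the conditional probability that all of $P_c$ decide $1$ by round $R$.

In a run without deviation, the event that two given transcripts occur is a product of conditions on the coins of $P_1$, of $K$ and of $P_2$. So, given both transcripts and the next messages of $K$, the two sides are independent. The law of each side depends only on its own transcript and on the messages sent to it. By definition, the next value of each $p_c$ has conditional expectation at most its present value. Hence $p_1p_2$ is a supermartingale. Its expectation after round $R$ is the probability that both sides have decided $1$. Thus $p_1(\emptyset)p_2(\emptyset)\ge1/2-\eta$.

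Choose $c$ with $p_c(\emptyset)\ge\sqrt{1/2-\eta}$, and take the context with pattern $F_H$ and $T=P_{3-c}$. Let $K$ play almost optimally against $P_c$ and output $\nodec$. Letting $\eta\to0$, the gain is at least
\[
\tfrac1{\sqrt2}-\tfrac1{10}\big(1-\tfrac1{\sqrt2}\big)-\tfrac12>\tfrac16. \qedhere
\]
\end{proof}

The next lemma describes what one agent can do to a link state. From now on $\delta_j=|\Gamma_H(j)|+1$, and primes refer to the manipulated state.

\begin{lemma}\label{lem:one}
Let $(H',\theta')$ be an $\{i\}$-manipulation of $(H,\theta)$.
\begin{itemize}
\item[(i)] If $j\in W$, then $\delta_j,\delta'_j\le|W|+1\le t+1$. If $j\in C$, then $\delta_j-1\le\delta'_j\le\delta_j$.
\item[(ii)] A clique of $H$ or of $H'$ that avoids $i$ and has more than $t$ agents lies in $C$. It is a clique of both graphs, with the same types.
\item[(iii)] A clique of $H'$ with at least $t+2$ agents lies in $C\cup\{i\}$ and is a clique of $H$.
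\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is immediate from Definition~\ref{def:manip}. The clique in (ii) is too large for $W$, so it meets $C$. As no edge joins $C$ to $W$, it lies in $C$, where the two states agree. For (iii), remove $i$ if it is present and apply (ii). Every edge of $H'$ between $i$ and $C$ is an edge of $H$.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $k=1$, $t\ge2$ and $n>2t+1$. There is a task with $\gamma^*=0$ such that every protocol solving it within $R$ rounds has gain at least $1/(n(2R+1))$.
\end{theorem}
\begin{proof}
A committee $Q$ of $t+2$ agents has types in $\{0,1\}$, and $A=\{0,1\}$. The outcome must be $0$ if some member has type $0$. It must be $1$ if all members have type $1$ and $T=\emptyset$. Otherwise it is free. Members of type $1$ have utility $a$, and all other agents have utility $1-a$.

Let $Y$ choose $1$ exactly when $Q$ is a clique whose members all have type $1$. This is a link rule. By Lemma~\ref{lem:one}(ii), an agent outside $Q$ cannot change its outcome. A member of type $0$ already gets its best outcome. By Lemma~\ref{lem:one}(iii), a member of type $1$ cannot turn $0$ into $1$. So $\gamma^*=0$.

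The lower bound adapts the chain for coordinated attack \cite{VL96}. Take an $R$-round protocol with gain $\varepsilon$, and give all members type $1$. Let $p(F)$ be the probability of outcome $1$ under pattern $F$. Split $Q$ into nonempty sets $Q_1,Q_2$ of size at most $t$, and put $O=N\setminus Q$. Let $F_{a,b}$ lose the messages from $Q_1$ to $Q_2$ after round $a$, and those from $Q_2$ to $Q_1$ after round $b$. For such a pattern $F$, let $F^c$ also lose all messages between $Q_c$ and $O$.

We can pass from $F$ to $F^c$ by cutting these links at one agent of $O$ at a time, or at one agent of $Q_c$ at a time. All patterns on the way are allowed with $T=Q_c$, and the agent concerned can imitate each step. Therefore
\begin{equation}\label{eq:cut}
p(F)-|O|\varepsilon\le p(F^c)\le p(F)+|Q_c|\varepsilon .
\end{equation}
The agents outside $Q_1$ cannot distinguish $F_{r,r}^1$ from $F_{r,r-1}^1$. The agents outside $Q_2$ cannot distinguish $F_{r,r-1}^2$ from $F_{r-1,r-1}^2$. With (\ref{eq:cut}), this gives $p(F_{r-1,r-1})\ge p(F_{r,r})-2n\varepsilon$.

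Now $p(F_{R,R})=1$, since nothing is lost in the first $R$ rounds. Also $p(F_{0,0}^1)=0$, since $Q_1$ is cut off and might contain a member of type $0$. Hence $1-2Rn\varepsilon\le p(F_{0,0})\le n\varepsilon$.
\end{proof}

\section{Rational Consensus and Mechanisms}\label{sec:app}
By Theorem~\ref{thm:main}, we can now find optimal gains without considering rounds or messages.

\subsection{Median and Fair Consensus}
Order $V$ linearly. \emph{Median consensus} is consensus in which the outcome must be the $(\lfloor n/2\rfloor+1)$-st smallest type when $T=\emptyset$. A utility is \emph{single-peaked} if it does not increase as the outcome moves away from the agent's type in either direction. The standard consensus utility is an example. We restrict the min--max formula for the median \cite{Mou80} to cliques:
\[
\Med(H,\theta)=\min_{Q}\ \max_{j\in Q}\theta_j ,
\]
where $Q$ ranges over the cliques of $H$ of size $\lfloor n/2\rfloor+1$.

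\begin{theorem}\label{thm:median}
For $k=1$, $n>2t+1$ and single-peaked utilities, median consensus has $\gamma^*=0$.
\end{theorem}
\begin{proof}
We have $t+2\le\lfloor n/2\rfloor+1\le n-t$. So cliques of this size exist and lie in the core, and $\Med$ is a link rule. Let $s'$ be an $\{i\}$-manipulation of $s$.

If $\Med(s)<\theta_i$, an optimal clique avoids $i$. By Lemma~\ref{lem:one}(ii), $\Med(s')\le\Med(s)$.

If $\Med(s)>\theta_i$, consider any clique of $H'$ of this size. By Lemma~\ref{lem:one}(iii), it is a clique of $H$ inside $C\cup\{i\}$. So it contains an agent of $C$ with type at least $\Med(s)$. Hence $\Med(s')\ge\Med(s)$.

In both cases the outcome stays put or moves away from $\theta_i$. If $\Med(s)=\theta_i$, there is nothing to gain.
\end{proof}

\begin{theorem}\label{thm:fair}
For $k=1$ and $n>2t+1$, fair consensus has
\[
\gamma^*=\frac{t}{n(n-2t)} .
\]
For every $k$ and $n>2t+k$, it has
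\[
\frac{kt}{2n(n-2t)}\le\gamma^*\le\frac{6kt}{n(n-2t)} .
\]
\end{theorem}
\begin{proof}
\textbf{Lower bounds.} Give a set $T$ of $t$ agents one value, called $1$, and give all others another value, called $0$. From the complete graph, delete the links between $T$ and a set $P$ of $t$ other agents. The set $P$ explains this graph. So by fairness, every link rule chooses $1$ with probability at least $t/n$.

Let the remaining $n-2t$ agents delete their links to $T$, at most $k$ agents at a time. The set $T$ explains all these graphs, and each step is a manipulation by a coalition that prefers $0$. At the end $T$ is outside the core. By (R1), the rule then acts as if all types were $0$, and so it chooses $0$. Hence some step gains at least $t/(n\lceil(n-2t)/k\rceil)$. Since $n-2t>k$, this gives both lower bounds.

For the upper bounds, give agent $j$ the weight
\[
w_j=\min\Big\{1,\ \max\Big\{0,\ \frac{\delta_j-t}{n-2t}\Big\}\Big\}.
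\]
Agents outside the core have weight $0$. Agents in a clique of size $n-t$ have weight $1$. In particular, at most $t$ agents of a state have weight below $1$.

\textbf{Upper bound for $k=1$.} Pick $j\in N$ uniformly. Choose $\theta_j$ with probability $w_j$, and $\Med(s)$ otherwise. This is a link rule for fair consensus. Let agent $i$ have type $v$, and let its manipulation $s'$ raise the probability of $v$ by $\Delta$.

\emph{Case 1.} $\Med(s)=v$. Then
\begin{align*}
n\Delta&\le\sum_{j:\theta_j\ne v}w_j-\sum_{j:\theta'_j\ne v}w'_j\\
&\le\sum_{j\in C}(w_j-w'_j)+\sum_{j\in W}w_j .
\end{align*}
By Lemma~\ref{lem:one}(i), each term is at most $1/(n-2t)$. A nonzero term has $w'_j<1$, so there are at most $t$ of them.

\emph{Case 2.} $\Med(s)\ne v$. By the proof of Theorem~\ref{thm:median}, also $\Med(s')\ne v$. Weights in $C$ do not rise, so
\[
n\Delta\le w'_i-w_i+\sum_{j\in W}w'_j .
\]
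If $|W|=t$, then $N\setminus W$ is a clique of $H$. So $w_i=1$, and the sum is at most $t/(n-2t)$. If $|W|<t$, the sum vanishes by Lemma~\ref{lem:one}(i), and $\delta'_i\le\delta_i+|W|$.

In every case $n\Delta\le t/(n-2t)$.

\textbf{Upper bound for all $k$.} Pick $j$ with probability proportional to $w_j$ and choose $\theta_j$. The total weight lies between $n-t$ and $n$, so this is a link rule for fair consensus. A coalition whose members have different types has utility $0$ for all outcomes. So let all members have type $v$. Let $\alpha$ be the total weight of type $v$, let $\beta$ be the remaining weight, and put $\kappa=k/(n-2t)<1$.

An agent of $W$ has weight at most $\kappa$ in both states. An agent of $C$ gains no weight and loses at most $\kappa$. At most $t$ agents have $w'_j<1$, so $\beta'\ge\beta-t\kappa$. At most $\min\{k,t\}$ members have $w_i<1$, and each gains at most $t+k$ neighbors. Together they gain weight at most $2t\kappa$. Adding $W$ gives $\alpha'\le\alpha+3t\kappa$. Therefore
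\begin{align*}
\frac{\alpha'}{\alpha'+\beta'}-\frac{\alpha}{\alpha+\beta}
&=\frac{\alpha'\beta-\alpha\beta'}{(\alpha+\beta)(\alpha'+\beta')}\\
&\le\frac{3t\kappa}{n-t}\le\frac{6kt}{n(n-2t)}. \qedhere
\end{align*}
\end{proof}

\subsection{Auctions without an Auctioneer}
A \emph{mechanism} $M$ gives a lottery $M(S,\theta_S)$, with rational probabilities, for each set $S$ of at least $n-t$ participants and their types. The utility of an agent depends on its own type and the outcome. We call $M$ \emph{truthful} if no participant ever gains by reporting a false type, or by leaving $S$ when $|S|>n-t$. The task of \emph{running} $M$ is
\[
\Adm(\theta,T)=\mathrm{conv}\{M(S,\theta_S): S\supseteq N\setminus T\}.
\]
That is, only faulty agents may be left out.

In the second-price auction \cite{Vic61}, types are bids from a finite set of rationals in $[0,1]$. Agents are ranked by bid, with ties broken by name. The top participant wins and pays the highest other bid in $S$. We give the winner utility $\max\{\theta_i-\text{price},0\}$ and the others $0$, and we value $\bot$ at $0$. The truncation leaves runs without deviation unchanged and can only favor a deviator. So the upper bound on the gain also holds for the usual utility $\theta_i-\text{price}$.

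The runner-up would like the winner to appear faulty, and the winner would like the same of the runner-up. We let only agents that cannot win determine who participates.

\begin{theorem}\label{thm:auction}
For $k=1$ and $n>2t+1$, running the second-price auction has $\gamma^*=0$.
\end{theorem}
\begin{proof}
The \emph{jury} $J$ of a state is the clique of size $t+1$ whose top member has the lowest rank. Ties are broken by a fixed order on sets. Let $S$ consist of $J$ and all its neighbors, and run the auction on $S$. All cliques of size $t+1$ lie in the core, so (R1) holds. If $T$ explains $H$, then $J$ has a member outside $T$. So $S\supseteq N\setminus T$ and (R2) holds.

Let $Q$ be a clique of size $n-t\ge t+2$, with top member $h$. Then $Q\setminus\{h\}$ contains a clique of size $t+1$, so $h$ outranks every juror. As $h\in S$, a juror never wins.

Let $i$ manipulate $s$ into $s'$, with jury $J'$ and participants $S'$. If $i\in J'$, its utility is $0$. So let $i\notin J'$. Then $J'\subseteq C$ by Lemma~\ref{lem:one}(ii).

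\emph{Case 1.} $i\notin J$. Both juries are cliques of both graphs with the same bids, so $J'=J$. Hence $S'$ is $S$ or $S\setminus\{i\}$. The other participants lie in $C$ and keep their bids. Since the auction is truthful, $i$ does not gain.

\emph{Case 2.} $i\in J$. Take $Q$ and $h$ as above in the state $s$. Then $h\ne i$, $h\in C$ and $\theta_h\ge\theta_i$. The set $J'$ meets $Q$, and links inside $C$ are unchanged, so $h\in S'$. If $i$ wins, it pays at least $\theta_h$ and has utility $0$.
\end{proof}

\subsection{All Truthful Mechanisms}

\begin{theorem}\label{thm:universal}
Let $k=1$, $n>2t+1$ and $t\le n/3$. Put $\mu=\log n/\log(n/t)$. Running any truthful mechanism with utilities in $[0,1]$ has $\gamma^*\le 51\mu/n$. For some such mechanism, $\gamma^*\ge\mu/(66n)$.
\end{theorem}
\begin{proof}
Write $\rho=n/t\ge3$.

\textbf{Upper bound.} Let $m=\lceil 2\ln n/\ln(\rho/2)\rceil$. Since $\rho/2\ge\rho^{1/3}$, we have $m\le7\mu$. Draw $m$ independent uniform \emph{witnesses} from $N$, and an independent uniform threshold $\tau\in\{t+2,\dots,n-t\}$. A witness $j$ is \emph{active} if $\delta_j\ge\tau$. Let $U$ consist of the active witnesses and their neighbors. Run $M$ on
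\[
S=U\cup\{j:\delta_j\ge n-t\}.
\]
The set $S$ lies in the core and contains every clique of size $n-t$. So this is a link rule.

Fix a clique of size $n-t$. Its members are active whenever they are drawn. An agent $j$ with $\delta_j\ge n-t$ is equal or adjacent to at least $n-2t$ of them. So $\Pr[j\notin U]\le(2/\rho)^m\le n^{-2}$, and $\Pr[S\ne U]\le1/n$.

Use the same draws for a state $s$ and for an $\{i\}$-manipulation $s'$. Agent $i$ is a witness with probability at most $m/n$. By Lemma~\ref{lem:one}(i), a witness in $W$ is inactive in both states. A witness in $C$ is active in just one of them with probability at most $1/(n-2t-1)\le6/n$.

So, except with probability $(7m+2)/n\le51\mu/n$, both states have the same active witnesses, all of them lie in $C$, and $S=U$ and $S'=U'$. In that event $S'$ is $S$ or $S\setminus\{i\}$, and all other participants lie in $C$. By truthfulness, $i$ then gains nothing.

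\textbf{Lower bound.} Let $r=\lfloor\log t/(32\log\rho)\rfloor$. Then $\mu=1+\log t/\log\rho\le33(r+1)$. It suffices to find a truthful mechanism with $\gamma^*\ge(r+\frac12)/n$. We use the mechanism whose outcome is the list $(S,\theta_S)$, with at least two types per agent. Every link rule for it has two properties.
\begin{itemize}
\item[(a)] If $T$ explains $H$, then $S\supseteq N\setminus T$ and the listed types are those of the state. This is (R2).
\item[(b)] An isolated agent is never in $S$. Indeed, by (R1) the lottery does not depend on its type, and by (a) a false type is never listed.
\end{itemize}

If $r=0$, give agent $1$ utility $0$. Give each other agent utility $1$ if $1\notin S$, and $0$ if not. The mechanism is truthful. Starting from the complete graph, let the other agents cut their links to agent $1$ in turn. By (a) and (b), one of them gains at least $1/n$.

For $r\ge1$ we use a variant of the Boneh--Shaw fingerprinting code \cite{BS98}, in the spirit of its use in privacy lower bounds \cite{BUV14}. The set $S$ will have to reveal the links of many groups of agents, and each group will dislike being revealed.

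\emph{Step 1: parameters.} Let $g=r\lceil4\rho\rceil$, write $[a]=\{1,\dots,a\}$, and put
\begin{align*}
\mathcal P&=\{I\cup[a]: I\subseteq[g],\ |I|\le r,\ 0\le a\le g\},\\
L&=\lceil 2g^2\ln(2g|\mathcal P|)\rceil .
\end{align*}
As $\rho\ge3$, we have $g\le\rho^{4r}$ and $|\mathcal P|\le(g+1)(\mathrm eg/r)^r\le\rho^{9r}$. Also $L\le4g^3|\mathcal P|$. So $2L|\mathcal P|\le8\rho^{30r}\le\rho^{32r}\le t$.

Choose a set $X$ of $L|\mathcal P|\le t/2$ agents. Split the other agents as evenly as possible into groups $1,\dots,g$. Since $g\le|X|\le n/6$, the groups are nonempty, and each has at most $2n/g\le t/(2r)$ members.

\emph{Step 2: utilities.} An agent of $X$ has a bit as its type and has utility $0$. The type of any other agent is a subset of $X$. Consider a member of group $a$ with true type $x_a$, and an outcome $(S,\theta_S)$. For $b\ne a$, let $x_b$ be the type listed for the lowest-numbered member of group $b$, or $\emptyset$ if that member is not in $S$. For $j\in X$ and $P\in\mathcal P$, put
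\begin{align*}
\pi(j)&=\{b\in[g]:j\notin x_b\},\\
\varphi(P)&=|\{j\in S\cap X:\pi(j)=P\}|/L .
\end{align*}
Group $a$ is \emph{exposed} if there are $P$ and $P\cup\{a\}$ in $\mathcal P$ with $a\notin P$ and
\[
\varphi(P)-\varphi(P\cup\{a\})\ge1/g .
\]
The member's utility $f_a$ is $0$ if its group is exposed, and $1$ if not. It depends on neither the member's report nor its presence. So the mechanism is truthful.

\emph{Step 3: many groups are exposed.} Choose $\pi:X\to\mathcal P$ uniformly among the maps that take each value exactly $L$ times. Define a state $s$ as follows. Members of group $b$ have type $x_b=\{j:b\notin\pi(j)\}$, and their neighbors in $X$ are exactly $x_b$. The set $N\setminus X$ is a clique. The agents of $X$ have type $0$ and no links to each other. Fix any link rule $Y$ and draw an outcome from $Y(s)$.

The set $X$ explains the graph. So by (a), all groups are listed correctly and compute the same $\pi$ and $\varphi$. If $|\pi(j)|\le r$, then $X\setminus\{j\}$ and the groups in $\pi(j)$ have at most $t$ agents together and explain the graph. So $j\in S$ by (a). If $\pi(j)=[g]$, then $j\notin S$ by (b). Thus $\varphi(I)=1$ for $|I|\le r$, and $\varphi([g])=0$.

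Suppose that the set $I$ of exposed groups had size at most $r$. Along the sets $I\cup[a]$ for $a=0,\dots,g$, the function $\varphi$ falls from $1$ to $0$. But a step with $a\in I$ changes nothing, and every other step lowers $\varphi$ by less than $1/g$. This is impossible. Hence
\begin{equation}\label{eq:exposed}
\sum_{a=1}^g f_a(Y(s))\le g-r-1 .
\end{equation}

\emph{Step 4: each group can hide.} Obtain $s^a$ from $s$ by giving the members of group $a$ type $\emptyset$ and deleting their links to $X$. We keep $f_a$ as the utility for the original type $x_a$. The state $s^a$ depends only on $(x_b)_{b\ne a}$. Condition on these sets and on the outcome drawn from $Y(s^a)$.

Let $P$ and $P\cup\{a\}$ be in $\mathcal P$ with $a\notin P$. The $2L$ agents with these two values of $\pi$ are now known, and their division into two halves is uniform. If a fraction $\lambda$ of them lies in $S$, then $\varphi(P)-\varphi(P\cup\{a\})=2(\varphi(P)-\lambda)$. Hoeffding's inequality for sampling without replacement \cite{Hoe63} gives $\Pr[\varphi(P)-\lambda\ge z]\le\exp(-2Lz^2)$. Take $z=1/(2g)$ and sum over $P$. Group $a$ is exposed with probability at most $1/(2g)$, so
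\begin{equation}\label{eq:hidden}
\sum_{a=1}^g\mathbb E_\pi f_a(Y(s^a))\ge g-\tfrac12 .
\end{equation}

Finally, pass from $s$ to $s^a$ one member at a time. The set $X$ explains every graph on the way. Each step is a manipulation by an agent whose current type is $x_a$, and whose utility is therefore $f_a$. So each step raises $f_a$ by at most $\gamma(Y)$. The groups have at most $n$ members in total. Comparing (\ref{eq:exposed}) with (\ref{eq:hidden}) gives $n\gamma(Y)\ge r+\frac12$.
\end{proof}

\section{Conclusion}\label{sec:conc}
For $n>2t+k$, static link states determine how far rational agents can exploit general omission failures in our synchronous model. The infimum of the gain for any finite task is the value of a linear program, and one protocol approaches it. For single deviators, this yields the exact optimum for fair consensus, vanishing gain for median voting and the second-price auction, and a tight worst-case bound for truthful mechanisms when $t\le n/3$.

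Several questions remain open. (a) Which tasks with $\gamma^*=0$ have a protocol with gain exactly $0$? (b) What is the best dependence on $n$ and $t$ in the error term $O(nt^2/R)$? (c) Is there a similar principle for all tasks when types are secret and drawn from a prior, so that a protocol must also control what agents learn? (d) What replaces link rules when failures may adapt to the agents' coins?

\end{document}
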